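# Useless Literals: The Worst-Case Price of Lit-Simplifying a Formula Is $(3/2)^{k+o(k)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A literal is useless in a propositional formula if it occurs there although the formula is semantically independent from it. Every formula has an equivalent one without useless literals. We ask how much larger that formula may have to be. For formulas over $\neg,\wedge,\vee$, measured by their number of variable occurrences, we prove that the worst-case growth factor for $k$ useless literals is $(3/2)^{k+o(k)}$. It is exactly 2 for one literal and exactly 3 for two. By contrast, forgetting $k$ arbitrary literals costs a factor $\Theta(2^k)$ in the worst case. The upper bound extends to circuits: a monotone function of $n$ variables with a circuit of size $s$ has a monotone circuit of size $(3/2)^{n+o(n)}s$. The lower bound is unconditional. It is proved for formulas only, and its witnesses are very large compared with $k$.

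## 1. Introduction

We first explain where the question comes from, then delimit it and summarize the answer.

### 1.1 Motivations

Lang, Liberatore, and Marquis (2003) call a formula *Lit-simplified* when it depends on every literal of its negation normal form. They show that every formula is equivalent to a Lit-simplified one. They also recommend simplification as a preprocessing step, on the ground that it cannot make a knowledge base larger.

This is true of useless variables, but not of useless literals. The procedure in their Section 3.2 substitutes $false$ for each useless literal, and so turns $x\vee(\neg x\wedge y)$ into the inequivalent formula $x$. No other procedure can always preserve size either. A Lit-simplified formula for a monotone function has no negation, and such formulas can be much longer than unrestricted ones (Raz & Wigderson, 1992).

Simplification therefore has a price, and we ask what it is *per useless literal*. A literal can be removed by forgetting it, which at most doubles the formula, so $k$ literals cost at most $2^k$. However, forgetting works for any literal and makes no use of independence. The question is how much independence saves.

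### 1.2 Scope of the Paper

We keep the size measure of Lang et al., the number of variable occurrences, and the connectives for which they define the literals of a formula. Our only parameter is the number $k$ of useless literals. The formula may have any size and any number of further variables. The lower bounds apply to all equivalent formulas of the required kind, however they are found, and use no complexity assumption.

### 1.3 Contribution and Organization of the Paper

Let $Price(k)$ be the worst-case factor by which Lit-simplification enlarges a formula with at most $k$ useless literals. Our main result is
$$(3/2)^k\ \le\ Price(k)\ \le\ (3/2)^k\cdot 2^{O(\sqrt{k\log k})}\qquad(k\ge2).$$
Moreover, $Price(1)=2$ and $Price(2)=3$. Forgetting is thus optimal for a single useless literal, whereas removing many of them together is exponentially cheaper in the worst case. To our knowledge, no upper bound $c^k$ with $c<2$ was known, and the known separations between monotone and general computation do not determine the base.

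The upper bound also gives a general simulation of circuits by monotone circuits. Every monotone function of $n$ variables with circuits of size $2^{o(n)}$ has monotone circuits of size $(3/2)^{n+o(n)}$. The closest earlier simulation that we know of applies to circuits of size $s$ and constant depth $d$, and gives size $2^{n-n/O(\log s)^{d-1}}$ (Cavalar & Oliveira, 2023).

Section 2 fixes notation. Section 3 presents the two bounds. Section 4 shows that the base is 2 for forgetting. Section 5 discusses related work and open problems, and Section 6 concludes. Proofs are in Appendix A, and Appendix B lists the notation.

## 2. Preliminaries

### 2.1 Propositional Logic

Formulas are built from variables, $true$ and $false$ with $\neg,\wedge,\vee$ and $\Rightarrow$. The size $|\Sigma|$ is the number of variable occurrences in $\Sigma$. Passing to negation normal form (NNF) preserves size, so we assume that all formulas are in NNF. We view them as trees whose leaves are literals or constants. $Lit(\Sigma)$ is the set of literals of $\Sigma$, and $\Sigma$ is *positive* if it has no negative literal.

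We write $[k]=\{1,\dots,k\}$, $X=\{x_1,\dots,x_k\}$ and $L_X^-=\{\neg x_1,\dots,\neg x_k\}$. An *$X$-world* is a truth assignment to $X$, identified with the set $z\subseteq[k]$ of indices of its true variables. The term describing $z$ is $\gamma_z$, and $\Sigma_z$ is the result of instantiating $X$ by $z$ in $\Sigma$. Logarithms are in base 2.

### 2.2 Independence and Forgetting

The following notions and facts are from Lang et al. (2003).

A formula $\Sigma$ is *Lit-independent* from a literal $l$ if some equivalent formula does not contain $l$. It is *Var-independent* from a variable if it is Lit-independent from both literals of that variable. The set $DepLit(\Sigma)$ of literals on which $\Sigma$ depends is invariant under equivalence and is contained in $Lit(\Sigma)$. The formula is *Lit-simplified* if $Lit(\Sigma)=DepLit(\Sigma)$. By their Proposition 6,
$$\Sigma\text{ is Lit-independent from }L_X^-\quad\text{iff}\quad\Sigma_z\models\Sigma_{z'}\text{ whenever }z\subseteq z'.\tag{1}$$

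Forgetting a literal $l$ gives $\Sigma_{l\leftarrow1}\vee(\neg l\wedge\Sigma_{l\leftarrow0})$, and forgetting a variable $x$ gives $\Sigma_{x\leftarrow1}\vee\Sigma_{x\leftarrow0}$. Iterating these operations defines $ForgetLit(\Sigma,L)$ and $ForgetVar(\Sigma,V)$. If $\Sigma$ is Lit-independent from $L$, then $ForgetLit(\Sigma,L)\equiv\Sigma$.

## 3. The Price of Simplification

### 3.1 Definition and First Examples

**Definition 1 (price)** *The* useless literals *of $\Sigma$ are those of $Lit(\Sigma)\setminus DepLit(\Sigma)$. Let $Simp(\Sigma)$ be the least size of a Lit-simplified formula equivalent to $\Sigma$. Then*
$$Price(k)=\sup\{\,Simp(\Sigma)/|\Sigma|\ :\ |\Sigma|\ge1,\ \Sigma\text{ has at most }k\text{ useless literals}\,\}.$$

For upper bounds we may first *normalize* $\Sigma$. Replace by $false$ every variable from which it is Var-independent. This preserves equivalence, adds no literal and does not increase size. The complement of each remaining useless literal belongs to $DepLit(\Sigma)$. After exchanging the signs of some variables, the useless literals are exactly those of some set $L_X^-$. It then suffices to remove them without introducing new literals.

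**Example 1** *If $\neg x_1$ is the only useless literal, forgetting it gives a Lit-simplified formula of size at most $2(|\Sigma|-1)+1$. Hence $Price(1)\le2$.*

**Example 2** *Suppose that the useless literals are $\neg x_1$ and $\neg x_2$. Let $\Sigma'$ result from replacing $\neg x_1$ by $x_2$ and $\neg x_2$ by $x_1$. It agrees with $\Sigma$ in the worlds $\{1\}$ and $\{2\}$, and implies $\Sigma$ in the world $\emptyset$. By (1),*
$$\Sigma\equiv\Sigma_{\{1,2\}}\wedge\big((x_1\wedge x_2)\vee\Sigma_\emptyset\vee\Sigma'\big).$$
*Three copies suffice where forgetting uses four, and $Price(2)\le3$.*

### 3.2 Upper Bound

In Example 2, one copy of $\Sigma$ serves two worlds. Linear codes allow a copy to serve exponentially many.

**Definition 2 (codes and instances)** *A* code *is a pair $(D,h)$, where $D\subseteq[k]$ and $h$ is a linear map from the subsets of $D$, viewed as $\mathbb F_2^D$, to some $\mathbb F_2^r$.*

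- *Its $2^r$* classes *are the possibly empty sets $K_e=\{z: [k]\setminus D\subseteq z,\ h(z\cap D)=e\}$, for $e\in\mathbb F_2^r$.*
- *It* decodes *the $X$-world $w$ if $[k]\setminus D\subseteq w$ and $h$ is injective on the subsets of $w\cap D$.*
- *Write $\langle z\rangle=\bigwedge_{i\in z\cap D}x_i$. The* instance *$\Sigma^{D,h,e}$ is obtained from $\Sigma$ by the simultaneous replacement of literals*
$$x_i\ \mapsto\bigvee_{z\in K_e,\ i\in z}\langle z\rangle,\qquad\neg x_i\ \mapsto\bigvee_{z\in K_e,\ i\notin z}\langle z\rangle.$$

An instance contains no literal of $L_X^-$. Together, the instances of a code form a consequence of $\Sigma$ that is exact on the decoded worlds.

**Proposition 1** *Let $\Sigma$ be Lit-independent from $L_X^-$, let $(D,h)$ be a code, and let $\Psi=\bigvee_e\Sigma^{D,h,e}$. Then $\Sigma\models\Psi$, and $\Sigma_w\equiv\Psi_w$ for every world $w$ that the code decodes.*

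**Proposition 2** *For every $k\ge1$ there is a list of codes, with at most $18k^2(3/2)^k$ classes in total, such that every $X$-world is decoded by one of them.*

The covering argument behind Proposition 2 follows the one that Applebaum and Nir (2021) use for secret sharing.

The conjunction of the formulas $\Psi$ over this list is equivalent to $\Sigma$. The formulas substituted for the literals may be long, so we apply the construction to small blocks of variables, one after the other.

**Proposition 3 (upper bound)** *For $k\ge2$, $Price(k)\le(3/2)^k\,2^{O(\sqrt{k\log k})}$.*

**Corollary 1** *If a monotone function of $n$ variables has a formula (resp. a circuit) of size $s\ge1$ over $\neg,\wedge,\vee$, then it has a monotone formula (resp. circuit) of size at most $(3/2)^{n+o(n)}s$.*

### 3.3 Lower Bound

The idea is easiest to see with two players, as in the games of Karchmer and Wigderson (1990). One player holds a model whose $X$-world is $u$. The other holds a countermodel whose $X$-world is $v\supseteq u$. By (1), both could move to any world $z$ between $u$ and $v$, and the negative literals would then do no harm. But they must choose the same $z$. There are $3^k$ pairs $u\subseteq v$, and one way of agreeing serves at most $2^k$ of them (Lemma 1 in the appendix).

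The difficulty is to build a formula for which agreement cannot be avoided. We give the players functions $\alpha$ and $\beta$ from $X$-worlds to $\mathbb Z_n$, and force them to find $\alpha(z)+\beta(z)$ for some intermediate $z$. This task involves a promise on their inputs. An affine plane lets us express the promise by a function that is monotone on all assignments.

**Definition 3 (types)** *Fix integers $n,m\ge2$. A* type *consists of an $X$-world, a function from $X$-worlds to $\mathbb Z_n$, and a vector in $[m]^{\mathbb Z_n}$. There are $R=2^kn^{2^k}m^n$ types. Put*
$$T(u,\alpha,v,\beta)=\{\alpha(z)+\beta(z):u\subseteq z\subseteq v\}.$$
*The type $(u,\alpha,a)$* fits *the type $(v,\beta,b)$ if $u\subseteq v$ and $a_t=b_t$ for every $t\in T(u,\alpha,v,\beta)$.*

Let $q\ge R$ be a prime. Assign types to the $q^2$ points of $\mathbb F_q^2$, using each type at least $q^2/(2R)$ times. Do the same for the $q^2$ non-vertical lines. For such a line $\ell$, let $N(\ell)$ be the set of points on $\ell$ whose type fits the type of $\ell$. A set of two or more points lies in at most one $N(\ell)$.

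Besides $X$, we use a *control variable* $c_\xi$ for each point $\xi$, and *data variables* $y_{t,j}$ for $t\in\mathbb Z_n$ and $j\in[m]$. Let $Y$ consist of the data variables and the constant $false$.

**Definition 4 (the formula $\Gamma$)** *For an $X$-world $z$, a set $S$ of points and $i\in\mathbb Z_n$, define $Req(z,S,i)\subseteq Y$ as follows.*

1. *If $S=\emptyset$, it is $Y$.*
2. *If $S=\{\xi\}$ and $\xi$ has type $(u,\alpha,a)$, it is $\{y_{t,a_t}:t\in\mathbb Z_n\}$ when $u\subseteq z$ and $i=\alpha(z)$, and $Y$ otherwise.*
3. *If $|S|\ge2$, $S\subseteq N(\ell)$ and $\ell$ has type $(v,\beta,b)$, it is the singleton $\{y_{t,b_t}\}$ with $t=i+\beta(z)$ when $z\subseteq v$, and $\emptyset$ otherwise.*
4. *In all other cases it is $\emptyset$.*

*Let $E_{i,y}$ be the disjunction of the terms $\gamma_z\wedge\bigwedge_{\xi\in S}c_\xi$ over all $z,S$ such that $y\notin Req(z,S,i)$. Then*
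$$\Gamma=\bigvee_{i\in\mathbb Z_n}\ \bigwedge_{y\in Y}\ (y\vee E_{i,y}).$$

The only negative literals that occur in $\Gamma$ are in $L_X^-$, and $\Gamma$ has exactly $n^2m$ occurrences of data variables.

**Proposition 4** *Let $k\ge1$ and $0<\lambda<\max\{k+1,(3/2)^k\}$. The formula $\Gamma$ is Lit-independent from every negative literal. For suitable $n,m,q$, every positive formula equivalent to $\Gamma$ has more than $\lambda n^2m$ occurrences of data variables.*

Replacing each data variable by a long disjunction makes all other occurrences negligible.

**Proposition 5 (lower bound)** *For every $k\ge1$ and $\varepsilon>0$ there are arbitrarily large formulas $\Sigma$ with at most $k$ useless literals such that*
$$Simp(\Sigma)\ \ge\ \big(\max\{k+1,(3/2)^k\}-\varepsilon\big)\,|\Sigma|.$$

Together with Proposition 3 and the two examples, this answers our question.

**Corollary 2** *$Price(k)=(3/2)^{k+o(k)}$. Moreover, $Price(1)=2$ and $Price(2)=3$.*

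### 3.4 Discussion

Since the witnesses can be arbitrarily large, no bound $Simp(\Sigma)\le O(c^k)|\Sigma|+g(k)$ holds with $c<3/2$, whatever the function $g$.

The bounds are closer still if we count only the occurrences of variables outside $X$. Propositions 1 and 2 multiply their number by at most $18k^2(3/2)^k$, and Proposition 4 shows that no factor below $(3/2)^k$ always suffices.

The codes depend only on $k$. The construction needs to know which literals are useless, and otherwise treats $\Sigma$ as a black box. By Proposition 5, inspecting $\Sigma$ cannot improve the base in the worst case.

## 4. Forgetting

One might suspect that the saving comes from a better way of forgetting in general. In fact it comes from independence.

**Definition 5 (price of forgetting)** *$FPrice(k)$ is the supremum, over formulas $\Sigma$ with $|\Sigma|\ge1$ and sets $L$ of at most $k$ literals, of the least size of a formula equivalent to $ForgetLit(\Sigma,L)$, divided by $|\Sigma|$.*

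The equivalent formula need not be simplified here.

**Proposition 6** *For every $k\ge1$, $\ 2^k/\log3\le FPrice(k)\le2^k$. The same bounds hold for forgetting at most $k$ variables.*

The lower bound is an application of the subfunction method of Nechiporuk (1966). It complements Proposition 23 of Lang et al. (2003), which excludes polynomial-size forgetting under a complexity assumption. Ours is unconditional, but concerns formulas that are large compared with $k$.

## 5. Other Related Work and Further Extensions

### 5.1 Other Related Work

**Monotone separations.** For any nonconstant monotone function of $k$ variables, the ratio of its monotone formula size to its formula size is a lower bound on $Price(k)$. The bound of Raz and Wigderson (1992) for matching gives $2^{\Omega(\sqrt k)}$ in this way. Pitassi and Robere (2017) prove monotone formula lower bounds $2^{\Omega(k)}$ for an explicit function, with an unspecified constant in the exponent. Recent separations for circuits include those of Cavalar, Göös, et al. (2025), Cavalar, Borém Fabris, et al. (2025) and Sheshadri (2026). These works concern explicit functions with few variables. We allow many auxiliary variables, and obtain the exact base.

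**Limited negation.** Guo and Komargodski (2015) and Kardeş (2026) count negation gates, which may be applied to arbitrary subformulas or subcircuits. Jukna and Lingas (2019) bound the number $w$ of negated variables in each term produced by a circuit. Their simulation loses roughly $\min\{w^m,m^w\}$, where $m$ bounds the length of the prime implicants. Cavalar and Oliveira (2023) ask whether their simulation can be substantially improved for polynomial-size circuits of depth three. Corollary 1 lowers the exponent from $n-o(n)$ to $(\log\frac32+o(1))n$, at any depth. Unlike theirs, it does not produce a DNF formula.

**Sources of the techniques.** Replacing negative literals by positive formulas on a restricted set of inputs goes back to the treatment of slice functions by Berkowitz (1982). Decompositions of monotone functions with exponent below 1 originate in secret sharing (Liu & Vaikuntanathan, 2018), where Applebaum and Nir (2021) reached $1.5^{n+o(n)}$; see also Applebaum et al. (2022). We borrow their covering pattern, and realize its pieces as substitution instances of a given formula. The count of $3^k$ against $2^k$ is similar to that of Kaibel and Weltge (2015) for the correlation polytope. Our use of the plane is a form of the sparse incomparability method (Nešetřil & Rödl, 1989), with a standard incidence bound (see Alon, 1986).

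**Forgetting and other logics.** Liberatore (2020) studies size after forgetting for clausal formulas. Dvorkin (2026) studies whether monotone formulas have positive equivalents in modal logics.

### 5.2 Extending the Results

Three questions remain open.

1. Is the base $3/2$ also optimal for circuits? Our lower bound uses the tree structure of formulas.
2. Is $Simp(\Sigma)\le c^k|\Sigma|^{O(1)}$ possible with $c<3/2$? Our witnesses are too large to exclude this, and they do not show that Corollary 1 is tight.
3. Can the factor $2^{O(\sqrt{k\log k})}$ in Proposition 3 be made polynomial?

## 6. Concluding Remarks

The table collects the worst-case growth factors for formulas over $\neg,\wedge,\vee$.

| Operation | Growth factor | Source |
|---|---|---|
| Removing useless variables | $1$ | Lang et al. (2003) |
| Removing one useless literal | $2$ | Corollary 2 |
| Removing two useless literals | $3$ | Corollary 2 |
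| Removing $k$ useless literals | $(3/2)^{k+o(k)}$ | Corollary 2 |
| Forgetting $k$ literals or variables | $\Theta(2^k)$ | Proposition 6 |

Lang et al. show that Var-independence and Lit-independence are equally hard to decide. Their effects on size are quite different. Independence from a variable makes its removal free, while independence from a literal lowers the amortized cost of its removal from 2 to $3/2$.

## Appendix A: Proofs

**Proof of Proposition 1.** Fix an $X$-world $w$ and an assignment to the other variables. Call a member $z$ of a class *active* if $z\cap D\subseteq w$, that is, if $\langle z\rangle$ is true. An NNF formula is a monotone function of the values of its leaves. This gives three facts about the instance of a class $K_e$.

- If $K_e$ contains an active $z$, every literal true in $z$ is replaced by a true formula. The instance is then true whenever $\Sigma_z$ is.
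- If $z$ is the only active member of $K_e$, the replacements take exactly the values of the literals in $z$. The instance then has the value of $\Sigma_z$.
- If $K_e$ has no active member, all replacements are false. The instance can then be true only if $\Sigma_w$ is.

The world $z=w\cup([k]\setminus D)$ belongs to some class and is active. By (1), $\Sigma_w\models\Sigma_z$, so the first fact gives $\Sigma\models\Psi$.

If the code decodes $w$, every active world is contained in $w$, and each class has at most one. The last two facts and (1) give $\Psi_w\models\Sigma_w$. $\diamond$

**Proof of Proposition 2.** Fix an integer $0\le t\le k/2$ and consider the worlds $w$ of cardinality $k-t$. Draw a uniformly random set $D$ of cardinality $2t$ and a uniformly random linear map $h:\mathbb F_2^D\to\mathbb F_2^{t+1}$.

The condition $[k]\setminus D\subseteq w$ holds with probability $\binom{2t}{t}/\binom kt$. When it holds, $|w\cap D|=t$. The map $h$ then fails to be injective on the subsets of $w\cap D$ with probability at most $(2^t-1)/2^{t+1}<1/2$. So the code decodes $w$ with probability at least
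$$p_t=\tbinom{2t}{t}\big/\big(2\tbinom kt\big).$$

Draw $\lceil k/p_t\rceil\le2k/p_t$ codes independently. The probability that some world of cardinality $k-t$ is decoded by none of them is at most $2^ke^{-k}<1$. Fix a successful draw. Since $\binom{2t}{t}\ge4^t/(k+1)$, its number of classes is at most
$$\frac{2k}{p_t}\,2^{t+1}\le8k(k+1)\binom kt2^{-t}.$$
The sum over $t$ is at most $8k(k+1)(3/2)^k$.

For the worlds of cardinality less than $k/2$, take $D=[k]$ and $r=\lceil k/2\rceil$. A random $h$ decodes each of them with probability greater than $1/2$, so some $k$ codes decode them all. These add $k2^{\lceil k/2\rceil}\le2k(3/2)^k$ classes. Finally, $8k(k+1)+2k\le18k^2$. $\diamond$

**Proof of Proposition 3.** Normalize $\Sigma$, and split the variables of its useless literals into at most $\lceil k/d\rceil$ blocks of cardinality at most $d$. Apply Propositions 1 and 2 to each block in turn.

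A stage preserves equivalence, and therefore the independence needed at later stages. It removes the negative literals of its block and introduces no new literal. The final formula is thus Lit-simplified.

For a block of cardinality $j$, put $M_j=18j^2(3/2)^j$. The stage turns each occurrence of a variable outside the block into at most $M_j$ occurrences of that variable. It turns each occurrence of a variable in the block into at most $M_j\,d2^d$ occurrences of variables in the block. The descendants of an original occurrence therefore incur the extra factor $d2^d$ at most once. Hence
$$Simp(\Sigma)\le(3/2)^k\,(18d^2)^{\lceil k/d\rceil}\,d2^d\,|\Sigma|.$$
Take $d=\lceil\sqrt{k\log k}\,\rceil$. $\diamond$

**Proof of Corollary 1.** Use the same construction with $X$ the set of all $n$ variables. For formulas, the bound above applies directly.

For a circuit with binary gates, first push negations to the inputs, which at most doubles its size. A stage takes a circuit of size $s'$ to one of size at most $M_j(s'+2d^22^d+1)$. The final size is at most
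$$(3/2)^n(18d^2)^{\lceil n/d\rceil}\big(2s+n(2d^22^d+1)\big).$$
Take $d=\lceil\sqrt{n\log n}\,\rceil$. $\diamond$

The proof of Proposition 4 needs three lemmas. In the first two, $(\mathcal P,\theta)$ is either of the following:

- $\mathcal P$ is the set of all $3^k$ pairs $(u,v)$ with $u\subseteq v\subseteq[k]$, and $\theta=2^k$;
- $\mathcal P$ is the set of the $k+1$ pairs $([j],[j])$ with $0\le j\le k$, and $\theta=1$.

**Lemma 1** *Let $U,V$ be sets of $X$-worlds, and let $g,g'$ map $U,V$ respectively to $X$-worlds. Suppose that $u\subseteq g(u)=g'(v)\subseteq v$ for all $u\in U$ and $v\in V$ with $u\subseteq v$. Then $|\mathcal P\cap(U\times V)|\le\theta$.*

**Proof.** For the first choice, map $(u,v)\in\mathcal P\cap(U\times V)$ to $w=u\cup(v\setminus z)$, where $z=g(u)$. Then $u\subseteq w\subseteq v$, and we recover $u=w\cap z$ and $v=w\cup z$. Suppose that $(u',v')$ has the same image $w$. Then $u\subseteq w\subseteq v'$, so $g(u)=g'(v')=g(u')$. The two pairs have the same $z$ and the same $w$, and are therefore equal. The map is injective and has at most $2^k$ values.

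For the second choice, let $(u,u)$ and $(u',u')$ lie in $U\times V$, with $u\subseteq u'$. Then $u=g(u)=g'(u')=u'$. $\diamond$

Let $\mu$ be the uniform probability measure on the functions from $X$-worlds to $\mathbb Z_n$.

**Lemma 2** *Let $t\in\mathbb Z_n$, and let $A_u$ and $B_v$ be sets of such functions, indexed by $X$-worlds. Suppose that $t\in T(u,\alpha,v,\beta)$ whenever $u\subseteq v$, $\alpha\in A_u$ and $\beta\in B_v$. Then*
$$\sum_{(u,v)\in\mathcal P}\mu(A_u)\mu(B_v)\ \le\ \frac{\theta}{n^2}+\frac{8^k|\mathcal P|}{n^3}.$$

**Proof.** Put $Q=2^k$, $U=\{u:\mu(A_u)>Q^2/n^2\}$ and $V=\{v:\mu(B_v)>Q^2/n^2\}$. Consider $u\subseteq v$ with $A_u$ and $B_v$ nonempty, and let $I=\{z:u\subseteq z\subseteq v\}$.

For any $\alpha\in A_u$, the set $B_v$ is covered by the sets $\{\beta:\beta(z)=t-\alpha(z)\}$ with $z\in I$. Thus $\mu(B_v)\le Q/n$, and symmetrically $\mu(A_u)\le Q/n$. A pair outside $U\times V$ therefore contributes at most $Q^3/n^3$.

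We next claim:

$(*)$ If $z\in I$, $e\in\mathbb Z_n$ and $\mu\{\beta\in B_v:\beta(z)=e\}>Q/n^2$, then $\alpha(z)=t-e$ for every $\alpha\in A_u$.

Indeed, suppose that $\alpha(z)\ne t-e$. Every $\beta$ in this set must then satisfy $\beta(z')=t-\alpha(z')$ for some $z'\in I\setminus\{z\}$. So the set has measure at most $Q/n^2$, a contradiction. The claim also holds with $A_u$ and $B_v$ exchanged.

Now let $u\in U$ and $v\in V$. The covering above supplies $z\in I$ and $e$ satisfying the hypothesis of $(*)$. So all members of $A_u$ take the same value at $z$. Since $\mu(A_u)>Q/n^2$, the symmetric claim shows that all members of $B_v$ take the same value at $z$. The pair contributes at most $1/n^2$.

The members of a set of measure greater than $1/n^2$ can all agree at no more than one world. Hence $z$ is determined by $u$ alone, and also by $v$ alone. This defines maps $g,g'$ as in Lemma 1, with arbitrary values on worlds that occur in no such pair. So at most $\theta$ pairs of $\mathcal P$ lie in $U\times V$. $\diamond$

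**Lemma 3** *Let $\Pi$ be a set of points of $\mathbb F_q^2$ and $\Lambda$ a set of non-vertical lines. If $|\Pi||\Lambda|>q^3$, some point of $\Pi$ lies on some line of $\Lambda$.*

**Proof.** A random non-vertical line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. The number of points of $\Pi$ on it has mean $|\Pi|/q$ and variance at most $|\Pi|/q$. By Chebyshev's inequality, the line misses $\Pi$ with probability at most $q/|\Pi|$. So at most $q^3/|\Pi|$ lines miss $\Pi$. $\diamond$

**Proof of Proposition 4.**

*Step 1: the function expressed by $\Gamma$.* We first check that $S\subseteq S'$ implies $Req(z,S',i)\subseteq Req(z,S,i)$. The only case that is not immediate is $S=\{\xi\}$ with $|S'|\ge2$ and $S'\subseteq N(\ell)$. The type $(u,\alpha,a)$ of $\xi$ then fits the type $(v,\beta,b)$ of $\ell$. If $Req(z,S,i)\ne Y$ and $Req(z,S',i)\ne\emptyset$, we have $u\subseteq z\subseteq v$ and $i=\alpha(z)$. So $t=i+\beta(z)$ belongs to $T(u,\alpha,v,\beta)$, and $y_{t,b_t}=y_{t,a_t}$, as required.

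Suppose that the $X$-world is $z$ and that the true control variables are those of $S$. By the inclusion just proved, $E_{i,y}$ is true exactly when $y\notin Req(z,S,i)$. Hence $\Gamma$ reduces to $\bigvee_i\bigwedge Req(z,S,i)$. In the four cases of Definition 4, this is:

1. $false$;
2. $\bigwedge_ty_{t,a_t}$ if $u\subseteq z$, and $false$ otherwise;
3. $\bigvee_ty_{t,b_t}$ if $z\subseteq v$, and $true$ otherwise;
4. $true$.

Each is monotone in $z$. By (1), $\Gamma$ is Lit-independent from $L_X^-$, and it contains no other negative literal.

*Step 2: parameters.* Choose $(\mathcal P,\theta)$ and $\lambda'$ with $\lambda<\lambda'<|\mathcal P|/\theta$. Then choose $n$, $m$ and the prime $q$, in this order, so large that
$$\lambda'\big(\theta+8^k|\mathcal P|/n\big)<|\mathcal P|,\tag{2}$$
$$2^kn^{2^k}2^n\cdot2^{\lambda'n^2}\cdot n/m<1-\lambda/\lambda',\tag{3}$$
$$\sqrt q>2R\cdot2^{\lambda n^2m}.\tag{4}$$
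Suppose for contradiction that $\Phi\equiv\Gamma$ is positive and has $H\le\lambda n^2m$ *data leaves*, that is, leaves labelled by data variables.

*Step 3: from points and lines to types.* A *proof tree* for a model of $\Phi$ is a subtree that contains the root, both children of each of its $\wedge$-nodes and exactly one child of each of its $\vee$-nodes, and whose leaves are all true. A *refutation tree* for a countermodel is defined dually. A proof tree and a refutation tree intersect in a path from the root to a leaf. So they have exactly one common leaf, whichever assignments they come from.

For a point $\xi$ of type $(u,\alpha,a)$, define the assignment $\omega_\xi$ as follows. Its $X$-world is $u$, its only true control variable is $c_\xi$, and its true data variables are the $y_{t,a_t}$. By Step 1 it is a model.

For a line $\ell$ of type $(v,\beta,b)$, define $\omega_\ell$ as follows. Its $X$-world is $v$, its true control variables are those of $N(\ell)$, and its false data variables are the $y_{t,b_t}$. It is a countermodel. This is immediate from Step 1 unless $N(\ell)$ is a single point. In that case the type $(u,\alpha,a)$ of the point fits $(v,\beta,b)$. As $T(u,\alpha,v,\beta)\neq\emptyset$, some $y_{t,a_t}$ is false.

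Fix a proof tree for each $\omega_\xi$ and a refutation tree for each $\omega_\ell$. For a type $\sigma$, let $Pf(\sigma)$ be a most frequent set of data leaves among the proof trees of the points of type $\sigma$. Define $Rf(\tau)$ in the same way from the refutation trees of the lines of type $\tau$. For $\sigma=(u,\alpha,a)$ and $\tau=(v,\beta,b)$, we have:

- **(a)** the leaves of $Pf(\sigma)$ have labels of the form $y_{t,a_t}$, and those of $Rf(\tau)$ have labels of the form $y_{t,b_t}$;
- **(b)** $|Pf(\sigma)\cap Rf(\tau)|\le1$;
- **(c)** if $\sigma$ fits $\tau$, then $Pf(\sigma)\cap Rf(\tau)\ne\emptyset$.

Only (c) needs an argument. There are $2^H$ sets of data leaves. So $Pf(\sigma)$ is realized by at least $q^2/(2R\,2^H)$ points of type $\sigma$, which exceeds $q^{3/2}$ by (4). Likewise, $Rf(\tau)$ is realized by more than $q^{3/2}$ lines of type $\tau$. By Lemma 3, one of these points $\xi$ lies on one of these lines $\ell$. Since $\sigma$ fits $\tau$, we have $\xi\in N(\ell)$.

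The common leaf of their trees is true in $\omega_\xi$ and false in $\omega_\ell$. It is not a constant. It is not a variable of $X$, because $u\subseteq v$. It is not a control variable, because $\xi\in N(\ell)$. Since $\Phi$ is positive, it is a data leaf.

*Step 4: fixing the third component.* For $b\in[m]^{\mathbb Z_n}$ and $T\subseteq\mathbb Z_n$, let $O_T(b)$ be the set of leaves labelled $y_{t,b_t}$ with $t\in T$. Let $O(b)=O_{\mathbb Z_n}(b)$. We claim that some $b$ satisfies $|O(b)|\le\lambda'n^2$ and has the following property.

- **(d)** For all $u,\alpha,T$ there is a vector $a$ such that $\{t:a_t=b_t\}=T$ and $Pf(u,\alpha,a)\cap O_T(b)=Pf(u,\alpha,b)\cap O_T(b)$.

Draw $b$ uniformly. The expectation of $|O(b)|$ is $H/m\le\lambda n^2$. So $|O(b)|>\lambda'n^2$ has probability at most $\lambda/\lambda'$.

Call $b$ *bad* for $(u,\alpha,T)$ if $|O_T(b)|\le\lambda'n^2$ and no vector $a$ as in (d) exists. Condition on the restriction of $b$ to $T$. This fixes $O_T(b)$, and we may assume that $|O_T(b)|\le\lambda'n^2$. Group the vectors $a$ having this restriction according to the value of $Pf(u,\alpha,a)\cap O_T(b)$. There are at most $2^{\lambda'n^2}$ groups.

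If a group contains a bad vector, every member of the group agrees with that vector in some coordinate outside $T$. Such a group has conditional probability at most $n/m$. Hence $b$ is bad for $(u,\alpha,T)$ with probability at most $2^{\lambda'n^2}n/m$.

There are $2^kn^{2^k}2^n$ triples $(u,\alpha,T)$. By (3), some $b$ has $|O(b)|\le\lambda'n^2$ and is bad for none of them. This $b$ satisfies (d), and we fix it.

*Step 5: the common leaf gives a correct sum.* Let $u\subseteq v$, let $\alpha,\beta$ be arbitrary, and put $T=T(u,\alpha,v,\beta)$. Take $a$ from (d). Then $(u,\alpha,a)$ fits $(v,\beta,b)$, so (c) gives a leaf in $Pf(u,\alpha,a)\cap Rf(v,\beta,b)$.

The vectors $a$ and $b$ agree exactly on $T$, so by (a) this leaf belongs to $O_T(b)$. By (d) it also belongs to $Pf(u,\alpha,b)$. Applying (b), we obtain:

- **(e)** $Pf(u,\alpha,b)\cap Rf(v,\beta,b)$ consists of exactly one leaf, and its label is $y_{t,b_t}$ for some $t\in T(u,\alpha,v,\beta)$.

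*Step 6: counting.* For a leaf $o\in O(b)$ with label $y_{t,b_t}$, put
$$A^o_u=\{\alpha:o\in Pf(u,\alpha,b)\},\qquad B^o_v=\{\beta:o\in Rf(v,\beta,b)\}.$$
By (e), these sets satisfy the hypothesis of Lemma 2 for this $t$. Also by (e), for each $u\subseteq v$ the products $A^o_u\times B^o_v$ cover all pairs $(\alpha,\beta)$. Therefore
$$|\mathcal P|\ \le\sum_{o\in O(b)}\ \sum_{(u,v)\in\mathcal P}\mu(A^o_u)\mu(B^o_v)\ \le\ \lambda'n^2\Big(\frac\theta{n^2}+\frac{8^k|\mathcal P|}{n^3}\Big).$$
This contradicts (2). $\diamond$

**Proof of Proposition 5.** Take a positive $\lambda$ with
$$\max\{k+1,(3/2)^k\}-\varepsilon<\lambda<\max\{k+1,(3/2)^k\},$$
and take $\Gamma$ from Proposition 4. Replace each data variable by a disjunction of $W$ new variables, which we call its copies. Then replace by $false$ every variable from which the result is Var-independent. The resulting formula $\Sigma$ has size at most $Wn^2m+|\Gamma|$.

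The formula $\Sigma$ is Lit-independent from all negative literals and depends on each of its variables. So it depends on all its positive literals, and its useless literals lie in $L_X^-$.

Every Lit-simplified $\Phi\equiv\Sigma$ is positive. For each data variable, keep a copy with the fewest occurrences in $\Phi$ and replace the other copies by $false$. Up to renaming, this gives a positive formula equivalent to $\Gamma$ with at most $|\Phi|/W$ data leaves. By Proposition 4, $Simp(\Sigma)>\lambda Wn^2m$. Hence
$$\frac{Simp(\Sigma)}{|\Sigma|}>\frac{\lambda Wn^2m}{Wn^2m+|\Gamma|},$$
and the right-hand side tends to $\lambda$ as $W\to\infty$. Since $Price(k)$ is finite, $|\Sigma|$ tends to infinity as well. $\diamond$

**Proof of Proposition 6.** Forgetting a literal or a variable at most doubles the size if its variable occurs in the formula, and can be skipped otherwise. This gives the upper bound.

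For the lower bound, take new variables $y_j$ and $c_{z,j}$, for $j\in[m]$ and $z\subseteq[k]$. Put
$$\Sigma=\bigwedge_{j\in[m]}\Big(y_j\vee\bigvee_z(\gamma_z\wedge c_{z,j})\Big),\qquad\Theta=\bigvee_z\bigwedge_{j\in[m]}(y_j\vee c_{z,j}).$$
Then $ForgetVar(\Sigma,X)\equiv\Theta$. The formula $ForgetLit(\Sigma,L_X^-)$ also becomes equivalent to $\Theta$ when all variables of $X$ are set to true.

By instantiating the $c_{z,j}$ in $\Theta$, we obtain every disjunction of $2^k$ distinct positive terms of length $\lfloor m/2\rfloor$ over the $y_j$. These disjunctions are pairwise inequivalent. For fixed $k$ and $m\to\infty$, their number is $2^{(1-o(1))2^km}$.

Let $\Phi\equiv\Theta$ have $H$ occurrences of the $y_j$, of either sign. Delete its subformulas that contain no $y_j$, obtaining a formula $\Phi^\circ$ with $H$ leaves. Any instantiation of the other variables makes $\Phi$ equivalent to $\Phi^\circ$ with some leaves replaced by constants. Indeed, a maximal deleted subformula either has no effect on its parent or makes the parent constant. In the second case, we give that constant to all remaining leaves below the parent, working from the leaves up. So at most $3^H$ functions arise, and
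$$H\ge(1-o(1))\,2^km/\log3.$$

The $y_j$ occur $m$ times in $\Sigma$. Replace each by a disjunction of $W$ copies, an operation that commutes with forgetting over $X$. Keeping least frequent copies, as in the previous proof, shows that the result of forgetting needs size at least $(1-o(1))\,W2^km/\log3$. The input has size at most $Wm+|\Sigma|$. Let $W$ tend to infinity, and then $m$. $\diamond$

## Appendix B: Glossary

| Notation | Meaning | Place |
|---|---|---|
| $L_X^-$ | negative literals over $X$ | Section 2.1 |
| $\gamma_z$, $\Sigma_z$ | term describing, and instantiation by, the world $z$ | Section 2.1 |
| $DepLit(\Sigma)$ | literals on which $\Sigma$ depends | Section 2.2 |
| $Simp(\Sigma)$, $Price(k)$ | least simplified size, worst-case ratio | Definition 1 |
| $\Sigma^{D,h,e}$ | instance for a class of a code | Definition 2 |
| $T(u,\alpha,v,\beta)$ | sums at the worlds between $u$ and $v$ | Definition 3 |
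| $Req$, $\Gamma$ | the hard formula and its required sets | Definition 4 |
| $FPrice(k)$ | worst-case ratio for forgetting | Definition 5 |
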